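# Linear Runtime for Ant Colony Optimization on OneMax by a Change of the Decoding Function

Claude

*Autonomous unpublished manuscript*

**Abstract:** Gutjahr proved that the ant colony optimization (ACO) algorithm GBAS/lb on the chain construction graph finds the unknown optimum of an $m$-bit OneMax-type problem in $O(m\log m)$ expected function evaluations. We determine how far this order can be lowered by the choice of the construction graph. Keeping the algorithm and its parameter rule, we lengthen the chain by a constant factor and change the function that decodes walks into solutions. For one polynomial-time decoding function, which does not depend on the optimum, $O(m)$ evaluations suffice with probability $1-o(1)$. The same holds for the ordinary (1+1) evolutionary algorithm (EA). No construction graph and no parameter choice gives a smaller order. Under Gutjahr's parameter rule, a chain with $m+o(m)$ links cannot achieve linear runtime with any decoding function. The constants in the upper bound are very large, and linear *expected* runtime is obtained only with restarts.

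## 1 Introduction

In one of the first runtime analyses of ACO, Gutjahr [6] studied the minimization of the Hamming distance to an unknown string $x^*\in\{0,1\}^m$. He showed that GBAS/lb solves it in $O(m\log m)$ expected evaluations, the order known for the (1+1) EA [5]. In his framework, a construction graph comes with a function $\Phi$ from walks to solutions, and several walks may represent the same solution. The analysis uses the simplest choice: a chain with one link per bit, and the identity for $\Phi$. This leaves open whether the factor $\log m$ is due to the algorithm or to that choice.

Later work on these problems kept the chain and the identity, and varied the pheromone update. Best-so-far algorithms were analyzed for general evaporation factors $\rho$ by Neumann, Sudholt and Witt [10], and Kötzing et al. [8] obtained the bound $O(m\log m+m/\rho)$. Sudholt and Witt [13] proved an $\Omega(m\log m)$ lower bound for an iteration-best variant. We know of no $o(m\log m)$ bound for an ant algorithm on these problems. Different construction graphs have been compared for spanning trees [11] and tours [7], and redundant representations have been studied for genetic algorithms [12].

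For EAs, Lehre and Witt [9] showed that unbiased mutation alone needs $\Omega(m\log m)$ evaluations if the optimum is unique. The known ways to linear runtime change the variation operators, for example by using crossover [1, 2]. The result closest to ours is that of Doerr and Lengler [3], whose elitist single-parent algorithm solves OneMax in linear time with probability close to one. We borrow from them the idea of keeping some known bits deliberately wrong, in order to pay for moves that would otherwise be rejected. Their algorithm, however, inspects the parent and chooses which bits to flip.

The present article shows that linear runtime needs no control over the variation. The first walk is uniformly random, every later walk is a blind mutation of the best one, and $\Phi$ sees one walk at a time, without fitness values or history. Nevertheless, a suitable $\Phi$ on a chain of length $O(m)$ makes the process carry out group testing and find $x^*$ in $O(m)$ evaluations with high probability. Two short lower bounds show that the orders of the runtime and of the redundancy are both best possible.

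Section 2 recalls the algorithms and section 3 the test problems. Section 4 gives the lower bounds. Section 5 contains the construction and the main theorem, and section 6 concludes. The proofs are collected in the Appendix.

## 2 The Investigated Algorithms

A *construction graph* [6] consists of a directed graph with a start node, a set of admissible walks, and a map $\Phi$ from these walks onto the solutions. We call $\Phi$ the *decoding function*. In the *chain with $K$ links*, an ant makes $K$ binary decisions, so a walk is a string $w\in\{0,1\}^K$. Its fitness is that of $\Phi(w)$.

In each iteration of GBAS/lb, $S$ ants build walks, choosing among the feasible arcs with probabilities proportional to the pheromone values. The best walk so far, $\hat w$, is replaced only by a strictly better one. Each arc is then updated by
$$\tau:=\max\{(1-\rho)\tau+\rho\, I(\text{the arc lies on }\hat w)/L(\hat w),\ \tau_{min}\},$$
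where $I$ is the indicator function and $L$ is the length of the walk, equal to $K$ on the chain. By the *standard parameters* we mean those of Theorem 4.1 in [6], taken for $K$ links:
$$S=1,\qquad \tau(0)=1/(2K),\qquad \rho=1-a/K,\qquad \tau_{min}=a/K^2,$$
with a constant $a>0$ and $K\ge 2a$.

The (1+1) EA with mutation rate $p$ starts from a uniform $w\in\{0,1\}^K$ and creates an offspring by flipping each bit independently with probability $p$. Its *strict* version accepts only better offspring. Its *ordinary* version also accepts ties.

**Lemma 2.1.** With the standard parameters, every walk after the first deviates from $\hat w$ independently at each link, with probability at most $a/K$. For $a=1$, the first $N$ iterations can be coupled with those of the strict (1+1) EA with $p=1/(K+1)$ so that they differ with probability at most $1/K+2N/K^2$.

## 3 Test Problems

As in [6], we maximize
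$$f(x)=m+c-d_H(x,x^*)\qquad(x\in\{0,1\}^m),\tag{1}$$
where $d_H$ is the Hamming distance and $c\ge0$. Both algorithms only compare fitness values, so we may take $c=0$. The runtime is the number of evaluations until $x^*$ is generated.

The graph, the decoding function and the parameters may depend on $m$, but not on $x^*$. We write $|x|$ for the number of ones in $x$ and $\oplus$ for addition modulo 2.

## 4 Lower Bounds

The first bound is the usual counting argument for comparison-based search (cf. [14]).

**Proposition 4.1.** For every construction graph, all parameters of GBAS/lb and every $N$, there is an $x^*$ that is found within $N$ evaluations with probability at most $2^{N-m}$.

The second bound adapts the coupon collector argument of [5] to redundant encodings.

**Proposition 4.2.** Consider a chain with $K=m+r$ links, any decoding function, and the standard parameters. If GBAS/lb finds every $x^*$ within $N$ evaluations with probability at least $1/2$, then
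$$N\ge\frac{K}{2a}\ln\frac{K}{2(r+1)}.$$

Thus the order $m\log m$ cannot be improved if $r\le m^{1-\epsilon}$ for a fixed $\epsilon>0$, and linear runtime requires $r=\Omega(m)$.

## 5 A Decoding Function with Linear Runtime

The logarithmic factor in [6] is the cost of finding the last wrong bits one at a time. We search for them in groups, following Dorfman [4]. Complementing a group of $g$ bits with $e$ errors changes the fitness by $2e-g$. If $g-1$ bits that are known to be wrong are corrected at the same time, the change is $2e-1$. This is positive exactly if the group contains an error.

The decoding function must therefore build up a reserve of known wrong bits. It must also make the search proceed in stages, and protect the results of finished stages against mutation.

Throughout, $m$ is sufficiently large, $K=K_0m$ for a constant $K_0$, and $1/(K+1)\le p\le 1/K$. Let $h$ and $Q$ be powers of two with
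$$\log_2m\le h<2\log_2m,\qquad 2\sqrt m\le Q<4\sqrt m.$$
Let $\mathbb F$ be the field with $Q^2$ elements, and let $\alpha_1,\alpha_2,\dots$ be its nonzero elements.

### 5.1 Registers, Stages and Tests

A *register* with $A=2^j$ values and *multiplicity* $\lambda$ is a set of $\lambda A$ links, labeled so that each vector of $\mathbb F_2^j$ occurs $\lambda$ times. Its value is the sum of the labels of the links with $w_i=1$. The function $\Phi$ will depend only on the values of disjoint registers.

**Lemma 5.1.** Suppose that each register has $o(m)$ links and that together they have at most $K/2$ links. Then their initial values are independent and uniform. A mutation acts on the values as if each register were independently *resampled* (given a new uniform value) with probability $\eta=(1+o(1))\lambda A/K$. These probabilities sum to at most $1/2$.

In particular, a *solo move*, in which a given register is the only one resampled and receives a prescribed value, has probability at least $\lambda/(3K)$.

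The registers are divided among a sequence of *stages*. Each stage has registers called *cells* and a list of *tests*. Each test has its own register with $Q$ values, called its *key*. The list consists of some ticks followed by 36 locks.

- A *tick* holds if its key is zero.
- For the *locks*, embed the cell values $s_1,s_2,\dots$ of the stage additively in $\mathbb F$ and form the Reed–Solomon checksum $(\sum_j s_j\alpha_j^i)_{i=1,\dots,6}$. Write it as 12 symbols with $Q$ values each, and list every symbol three times. The $i$th lock holds if its key equals the $i$th entry of this list.

All tests are ordered by stage and then by position. A walk *reaches* a test if all earlier tests hold, and *passes* it if this test holds as well. The *level* of a walk is the number of tests it passes. Its *active stage* is the stage of the first test that fails. The output of $\Phi$ depends only on the level and on the cells of the stages up to the active one.

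### 5.2 The Decoding Function

Starting from $d=m$, replace $d$ by $d-\lfloor d/10\rfloor$ until a value $d_0\le m^{0.01}$ is obtained. These values cut $\{d_0+1,\dots,m\}$ into $O(h)$ *segments* $U=\{d+1,\dots,d+u\}$ with $d/10\le u\le d/9$. A *seed stage* treats the first $d_0$ coordinates. It is followed by *work stages*, which treat the segments from left to right.

**The seed stage** has one tick and three kinds of cells.

- Binary *mask cells* hold the coefficients of a polynomial $P$ over $\mathbb F$ of degree less than $D=h\lceil m^{0.03}\rceil$. The *mask* $\mu\in\{0,1\}^m$ has as its $i$th entry the first bit of $P(\alpha_i)$. For uniform coefficients, any $D$ entries of $\mu$ are independent and uniform.
- There are $d_0$ binary *bit cells*.
- An *index cell* holds a value $J\in\{1,\dots,h\}$. It selects one of $h$ fixed disjoint sets $Z_1,\dots,Z_h\subseteq\{d_0+1,\dots,m\}$, each of size $\lceil m^{0.03}\rceil$.

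If the seed tick fails, the output is $\mu\oplus(\text{bit cells},0,\dots,0)$. Otherwise it is $\mu\oplus 1_{Z_J}\oplus x$, where $1_{Z_J}$ is the indicator string of $Z_J$ and $x$ is defined below. In that case, the fitness is the number of positions in which $x$ agrees with
$$t=x^*\oplus\mu\oplus1_{Z_J}.$$

When a segment $U$ is treated, the bit cells and the final results of the earlier segments form an *estimate* of $(t_1,\dots,t_d)$. The active stage specifies a string $z$ on $U$ and an integer $\beta$, and we put
$$x=(\text{the estimate with its first }\lfloor d/4\rfloor-\beta\text{ bits inverted},\ z,\ 0,\dots,0).$$
The inverted bits are the reserve. If the estimate is correct, the fitness equals
$$\Lambda(d)+\beta+|t_U|-d_H(z,t_U),\qquad \Lambda(d):=d-\lfloor d/4\rfloor+\#\{i>d:t_i=0\},\tag{2}$$
where $t_U$ is the restriction of $t$ to $U$.

In the seed stage, once the tick and $v$ locks are passed, we use $d=d_0$, $z=0$ and $\beta=v-2h$. The first reserve is paid for by the chance gain from complementing $Z_J$. If all tests of all stages hold, $x$ is the complete estimate, with no bit inverted.

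**The work stages** have $h^2$ ticks each. A work stage $s$ has a *size* $n$ and a bound $\Gamma$. When $v$ of its tests are passed, it uses
$$\beta=\beta_s+Mv+\beta',\qquad M=h\Gamma+1.$$
Each segment begins with a coarse stage. Then a detection stage and a repair stage follow for each $g=256,512,\dots$, up to and including the first $g$ with $u/g\le m^{0.9}$. Below, $y$ denotes the result of the most recent completed coarse or repair stage. In a partition of $U$, the last part may be shorter than the others.

1. *Coarse stage* ($n=u$, $g=256$, $\Gamma=3b$, where $b=400\cdot256^2$). Split $U$ into blocks of length $b$. The cell of block $j$ holds a $b$-bit pattern and ten further bits, and it is *on* if these ten bits are zero. The part $z_j$ of $z$ is the pattern, cut to the length of the block, if the cell is on, and zero otherwise. Put $\beta'=\sum_j(\lfloor|z_j|/100\rfloor-|z_j|)$. The result is $z$.

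2. *Detection stage* ($n=u/g$, $\Gamma=2g$). Split $U$ into groups $U_j$ of length $g$, each with a binary cell $s_j$. Obtain $z$ from $y$ by complementing the groups with $s_j=1$. Put $\beta'=-|y|+\sum_js_j(|U_j|-1)$. The result is the union $R$ of these groups.

3. *Repair stage* ($n=u/g$, $\Gamma=2g$). There are $\lfloor2n\rfloor$ binary cells. Obtain $z$ from $y$ by flipping the $j$th element of $R$, if it exists, whenever cell $j$ equals 1. Put $\beta'=-|y|$. The result is $z$.

For the coarse stage, let $\beta_s=\lceil u/100\rceil$. For the other stages of $U$, choose integers $\beta_s$ such that the intervals $[\beta_s-3n,\beta_s+4n]$ are disjoint, increase with $s$, and lie in $(0.03u,0.2u)$. This is possible because the numbers $8n$ sum to at most $u/8$.

Either $g=256$, or $g\le2m^{0.1}$ and $n>m^{0.9}/2$. Hence $Mv=o(n)$ in every work stage. It follows that $|\beta|\le1.2u<\lfloor d/4\rfloor$, so $x$ is defined for every walk.

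The multiplicities are as follows, where $C$ is a sufficiently large absolute constant.

| Register | Multiplicity $\lambda$ |
|---|---|
| mask cell | $1$ |
| bit cell | $\lceil m^{0.3}\rceil$ |
| index cell | $\lceil m^{0.9}\rceil$ |
| key of the seed tick | $\lceil m^{1/4}\rceil$ |
| cell of a work stage | $\lceil\sqrt{m/n}\rceil$ |
| tick key of a work stage | $\lceil h^2(m/n)^{1/4}/C\rceil$ |
| lock key | $\lceil\sqrt m/h^3\rceil$ |

There are $O(h^2)$ stages and $O(h^4)$ tests. Both $u$ and $g$ vary geometrically, so
$$\sum_{\text{work stages}}(n/m)^{1/4}=O(1).\tag{3}$$
A work stage has at most $2n$ cells, which occupy $O(\sqrt{nm})$ links. By (3), these are $O(m)$ links in total. All other registers together occupy $o(m)$ links. We fix $K_0$ so large that Lemma 5.1 applies, and the remaining links are ignored.

The function $\Phi$ is computable in polynomial time. It is also onto: the bit cells and coarse cells can hold any strings, the detection cells can be zero, and the keys can be chosen to satisfy all tests.

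### 5.3 Complexity Analysis

The *gap* $G$ of a work stage is the fitness that could be gained by giving all its cells their best values while $v$ is held fixed. Call the stage *large* if $n>m^{0.9}$, and *small* otherwise. It *ends well* if its final cell values have gap at most $\theta$, where $\theta=u/(200g^2)$ for a large stage and $\theta=0$ for a small one.

**Lemma 5.2.** Consider a work stage of a segment $U$. Suppose that the estimate of $(t_1,\dots,t_d)$ is correct and that the earlier stages of $U$ have ended well.

(a) The fitness is a constant plus $Mv+\sum_jf_j(s_j)$, where each $f_j$ is an integer-valued function of cell $j$ whose values differ by at most $\Gamma$. Moreover, $G\le6n$.

(b) In the coarse stage, the fitness is at most $\Lambda(d)+0.03u$. It exceeds $\Lambda(d)$ if at most a fraction $2^{-9}$ of the cells is on. In the other stages, it lies in $\Lambda(d)+[\beta_s-3n,\beta_s+4n]$.

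(c) If the stage is the last one of $U$ and ends well, its result is $t_U$.

The next two lemmas show that finished stages are protected and that tests are rarely passed by accident.

**Lemma 5.3.** Suppose that all 36 locks of a stage hold for the parent. The probability that they all hold for the offspring, although a cell of that stage has changed, is $O(m^{-3/2})$.

**Lemma 5.4.** Fix a test, and consider the modified run in which $\Phi$ always treats this test as failed. For each iteration $i$, let $E_i$ be an event determined by the history of the registers other than its key, up to and including the $i$th generated walk. In the true run, the probability that the test is first passed in an iteration $i$ in which $E_i$ occurs is at most $Q^{-1}\sum_i\Pr_{\rm mod}\{E_i\}$.

**Theorem 5.1.** There are constants $K_0$ and $C_0$ and polynomial-time computable decoding functions $\Phi:\{0,1\}^{K_0m}\to\{0,1\}^m$ with the following property. For each problem (1), GBAS/lb on the chain with $K=K_0m$ links, with the standard parameters for $a=1$, finds $x^*$ within $C_0m$ evaluations with probability $1-o(1)$, uniformly in $x^*$ and $c$. The same holds for the strict and the ordinary (1+1) EA with mutation rate $1/K$, applied to $f\circ\Phi$.

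**Remark 1.** Restarting after every $C_0m$ evaluations gives expected runtime $O(m)$. We do not claim this expectation for a single run, since an unsuccessful run may be trapped in a local optimum of $f\circ\Phi$.

**Remark 2.** The theorem is consistent with the lower bound in [9], because $f\circ\Phi$ has exponentially many optimal walks. By Proposition 4.2, a redundancy of this order is necessary.

## 6 Conclusions

For GBAS/lb on OneMax-type problems, the best runtime over all construction graphs is $\Theta(m)$ in the high-probability sense. It is attained on a chain of linear length. The factor $\log m$ in the bound of [6] therefore depends on the representation, and can be removed without changing the algorithm. Our decoding function is tailored to the class (1) and has enormous constants. It marks the limit of what a representation can achieve and is not meant for practical use.

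Three questions remain open. (1) Can a single run have linear expected runtime? (2) Is Proposition 4.2 tight when $r$ lies between $m^{1-o(1)}$ and $o(m)$? (3) What is the best construction graph for Ant System, the second algorithm of [6]? Our proof depends on the best-so-far rule and does not apply to it.

## References

[1] Doerr, B., Doerr, C., "Optimal static and self-adjusting parameter choices for the (1+(λ,λ)) genetic algorithm", *Algorithmica* 80 (2018).

[2] Doerr, B., Johannsen, D., Kötzing, T., Lehre, P.K., Wagner, M., Winzen, C., "Faster black-box algorithms through higher arity operators", *Proc. FOGA* (2011).

[3] Doerr, C., Lengler, J., "OneMax in black-box models with several restrictions", *Algorithmica* 78 (2017).

[4] Dorfman, R., "The detection of defective members of large populations", *Annals of Mathematical Statistics* 14 (1943).

[5] Droste, S., Jansen, T., Wegener, I., "On the analysis of the (1+1) evolutionary algorithm", *Theoretical Computer Science* 276 (2002).

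[6] Gutjahr, W.J., "First steps to the runtime complexity analysis of ant colony optimization", *Computers & Operations Research* 35 (2008).

[7] Kötzing, T., Neumann, F., Röglin, H., Witt, C., "Theoretical analysis of two ACO approaches for the traveling salesman problem", *Swarm Intelligence* 6 (2012).

[8] Kötzing, T., Neumann, F., Sudholt, D., Wagner, M., "Simple max-min ant systems and the optimization of linear pseudo-Boolean functions", *Proc. FOGA* (2011), arXiv:1007.4707.

[9] Lehre, P.K., Witt, C., "Black-box search by unbiased variation", *Algorithmica* 64 (2012).

[10] Neumann, F., Sudholt, D., Witt, C., "Analysis of different MMAS ACO algorithms on unimodal functions and plateaus", *Swarm Intelligence* 3 (2009).

[11] Neumann, F., Witt, C., "Ant colony optimization and the minimum spanning tree problem", *Theoretical Computer Science* 411 (2010).

[12] Rothlauf, F., Goldberg, D.E., "Redundant representations in evolutionary computation", *Evolutionary Computation* 11 (2003).

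[13] Sudholt, D., Witt, C., "Update strength in EDAs and ACO: how to avoid genetic drift", *Proc. GECCO* (2016), arXiv:1607.04063.

[14] Teytaud, O., Gelly, S., "General lower bounds for evolutionary algorithms", *Proc. PPSN* (2006).

## APPENDIX

**Proof of Lemma 2.1.** Put $q=a/K$. No pheromone value exceeds $1/K$, so after each update the arcs off $\hat w$ carry $\tau_{min}=q/K$. An arc that has been reinforced in the last $j\ge1$ updates carries a value in $[(1-q^j)/K,\,1/K]$. The deviation probability at its link therefore lies in
$$\Big[\frac q{1+q},\ \frac q{1+q-q^j}\Big].$$
It is at most $q$, and it exceeds $q/(1+q)$ by at most $q^{j+1}$.

Let $a=1$, so that $q/(1+q)=1/(K+1)$, and couple the two algorithms link by link. We can take $j\ge2$ except in the second iteration and at links that changed in the preceding iteration. The expected number of these exceptions is at most $K+N$. The coupling thus fails with probability at most $(K+N)q^2+NKq^3$. □

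**Proof of Proposition 4.1.** Fix all random numbers used by the algorithm. An iteration depends on $x^*$ only through which ant, if any, supplied the new best walk in each earlier iteration. As $x^*$ varies, the $j$th evaluated solution therefore takes at most $(S+1)^{\lceil j/S\rceil-1}\le2^{j-1}$ values. Hence fewer than $2^N$ strings $x^*$ are found within $N$ evaluations. Averaging over the random numbers and over $x^*$ proves the claim. □

**Proof of Proposition 4.2.** Choose $x^*$ with at most $2^r$ preimages. By Lemma 2.1, we can mark each link in each iteration independently with probability $q=a/K$, in such a way that only marked links deviate. The marks are independent of the first walk, which is uniform. On the links that are never marked, all walks agree with the first one. A fixed preimage is therefore generated with probability at most
$$\big(1-\tfrac12(1-q)^N\big)^K\le\exp\big(-\tfrac K2e^{-2aN/K}\big).$$
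Success probability $1/2$ thus requires $\frac K2e^{-2aN/K}\le(r+1)\ln2$, which implies the claim. □

**Proof of Lemma 5.1.** A register's value is a surjective linear function of its links, so it is initially uniform. Each nontrivial character of $\mathbb F_2^j$ equals $-1$ on half of the labels. Its expectation on the increment caused by a mutation is therefore $(1-2p)^{\lambda A/2}$. Resampling with probability $\eta=1-(1-2p)^{\lambda A/2}$ gives the same Fourier coefficients. Finally, $\eta\le p\lambda A$, and $\eta=(1+o(1))\lambda A/K$ because $\lambda A=o(m)$. □

**Proof of Lemma 5.2.** Write $t$ for $t_U$. By (2), we have to study
$$W=\beta'+|t|-d_H(z,t).$$

*Coarse stage.* Let $\varphi_j$ count the positions of block $j$ where $z$ is 1 and $t$ is 0. Then $W=\sum_jf_j$ with
$$f_j=\lfloor|z_j|/100\rfloor-2\varphi_j\in[-2b,\ b/100].$$
There are at most $2u/b$ blocks, so $G\le6u$. Also $W\le u/100$. If at most a fraction $2^{-9}$ of the cells is on, then $W\ge-u/128$. This gives (a) and (b).

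Let $t^{(j)}$ be the part of $t$ in block $j$. We have $|z_j|=|t^{(j)}|-d_H(z_j,t^{(j)})+2\varphi_j$, and hence $f_j\le(|t^{(j)}|-d_H(z_j,t^{(j)}))/100$. The best value of $f_j$ exceeds $|t^{(j)}|/100-1$. Summing over the blocks gives
$$d_H(z,t)\le100G+200u/b.$$
If the stage ends well, its result therefore has at most $u/256^2$ errors.

*Detection stage.* Assume inductively that $y$ has $e\le u/g^2$ errors, of which $e_j$ lie in $U_j$. Then
$$W=(|t|-|y|-e)+\sum_js_j(2e_j-1).$$
The first term lies in $[-2e,0]$ and the second in $[-2n,2e]$. Since $e\le n/256$, we get (a) and (b).

A group outside $R$ with $e_j\ge1$ contributes $2e_j-1\ge e_j$ to the gap. An error-free group inside $R$ contributes 1. If the stage ends well, at most $\theta$ errors lie outside $R$, and $|R|\le g(e+\theta)\le2n$.

*Repair stage.* Here $W=|t|-|y|-d_H(z,t)\in[-2e-2n,\ e]$, and each cell changes $W$ by at most 1. This gives (a) and (b). There is a cell for every element of $R$, so the gap is the number of errors of $z$ in $R$. If the stage ends well, at most $2\theta\le u/(2g)^2$ errors remain, which completes the induction. The last two stages of $U$ are small, so $\theta=0$ there, and (c) follows. □

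**Proof of Lemma 5.3.** If the checksum changes, at least three keys must be resampled to prescribed values. This has probability at most $Q^{-3}$.

Otherwise the vector $e\ne0$ of cell increments has checksum zero. By the Vandermonde determinant, every such vector has at least seven nonzero entries. Obtain $e'$ from $e$ by setting to zero its first three nonzero entries other than that of the index cell. Two vectors with the same image differ in at most six entries and are therefore equal, so $e\mapsto e'$ is injective.

Every cell other than the index cell is resampled with probability $O(m^{-1/2})$. Hence $\Pr\{e\}\le O(m^{-3/2})\Pr\{e'\}$, and summing over $e$ finishes the proof. □

**Proof of Lemma 5.4.** The two runs coincide until a walk passes the test. In the modified run, the key never influences acceptance. Its value in any given walk is either its initial value or a resampled one, so it is uniform and independent of the history of the other registers. Whether the test is reached, and which key value it requires, depends only on the other registers. A union bound over $i$ gives the claim. □

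**Proof of Theorem 5.1.** By Lemma 2.1, it suffices to treat the (1+1) EA with $1/(K+1)\le p\le1/K$. We use only that better offspring are accepted and worse ones rejected, so both versions are covered.

For a work stage, put $T=CK(n/m)^{1/4}$. We allow $6T+36\sqrt m\,h^5$ iterations for that stage, and $2m^{0.9}$ iterations for the seed stage. By (3), the total allowance is $N=O(m)$. We list a number of failures and stop the run at the first one. Exceeding an allowance also counts as a failure. All later estimates refer to the stopped run.

*Step 1: General failures.* Each of the following has probability $o(1)$ within $N$ iterations.

(F1) More than $h$ registers are resampled in one iteration. The probability is at most $N/h!$.

(F2) The event of Lemma 5.3 occurs for some stage. The probability is $O(Nh^2m^{-3/2})$.

(F3) Some test is passed by the first walk that reaches it. By Lemma 5.4, the probability is $O(h^4/Q)$.

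(F4) In the first walk that reaches some coarse stage, more than a fraction $2^{-9}$ of its cells is on. These cells have had no influence before, so they are independent and uniform. Each is on with probability $2^{-10}$, and there are $\Omega(m^{0.01})$ of them, so Chernoff's bound applies.

(F5) A mask cell is resampled within the first $m^{0.95}$ iterations. There are $O(h^2m^{0.03})$ mask cells, so the probability is $O(h^2m^{-0.02})$.

(F6) The number of agreements between $x^*$ and some mask differs from $m/2$ by more than $m^{0.6}$. Here we consider the initial mask, and every mask obtained from it by the resamplings of a single iteration. The expected number of these masks is $O(h^2m^{0.03})$. Each has uniform coefficients, and so has probability $O(m^{-0.2})$ of such a deviation by Chebyshev's inequality.

For the initial mask, let $\gamma_j$ be the number of ones minus the number of zeros of $x^*\oplus\mu$ in $Z_j$.

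(F7) Some $|\gamma_j|$ is at most $d_0$, or no $\gamma_j$ is positive. The bits involved are independent and uniform, so the probability is $O(hm^{-0.005})$.

(F8) For some $J$ and some segment $U$, we have $|t_U|<0.49u$. By Chebyshev's inequality, the probability is $O(h/d_0)$.

Without (F8), every segment satisfies
$$\Lambda(d+u)-\Lambda(d)\ge|t_U|-u/4-1\ge0.23u.\tag{4}$$

*Step 2: The seed stage.* Without (F5), the mask is fixed during this stage. Let $F_0$ be the fitness when the tick fails and all bit cells are correct. Without (F6), $F_0\ge m/2-m^{0.6}$. With correct bit cells, the tick passed and $v<36$ locks passed, the fitness is
$$F_0+\gamma_J-\lfloor d_0/4\rfloor-2h+v.\tag{5}$$
Without (F7), this is above $F_0$ if $\gamma_J>0$, and below $F_0$ otherwise. The assertions in the next three paragraphs hold with probability $1-o(1)$.

The key of the tick is resampled to zero with probability $O(m^{-0.75})$ per iteration. So no walk passes the tick in the first $m^{0.72}$ iterations. During this time the number of wrong bit cells never increases, and each wrong cell is corrected by a solo move with probability $\Omega(m^{-0.7})$ per iteration. At the end of this time, all bit cells are therefore correct.

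Call an offspring an *attempt* if it passes the tick and its parent does not. An attempt with $\gamma_J>0$ occurs with probability $\Omega(m^{-0.75}\cdot m^{-0.1})$ per iteration, so one occurs by iteration $m^{0.9}$. Until then, the probability that an attempt has a resampled bit cell is $O(m^{0.9-0.75-0.69})$. By Lemma 5.4, the probability that an attempt passes the first lock is $O(m^{0.15}/Q)$. So neither happens. By (5), the first attempt with $\gamma_J>0$ is accepted and the earlier ones are rejected.

In the following $m^{0.6}$ iterations no bit cell is resampled, so offspring that fail the tick are rejected. In the first $m^{0.2}$ of these iterations, a solo move makes $\gamma_J$ maximal, and by Lemma 5.4 no lock is passed. From then on, (5) shows that the level cannot fall and that $\gamma_J$ stays maximal. Each lock is passed within $\sqrt m\,h^5$ iterations, because a solo move of its key passes it with probability $\Omega(1/(\sqrt m\,h^3))$. By Lemma 5.4, the probability that a seed cell is resampled in one of these 36 advancing steps is $O(h^6m^{-0.1})$. Hence each advancing offspring is accepted, by (5) or, for the last lock, by (F4) and Lemma 5.2(b).

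The seed stage thus ends in time, with a correct estimate of $(t_1,\dots,t_{d_0})$ and with $\gamma_J$ maximal. We fix this $J$ in the definitions of $t$ and $\Lambda$. Then
$$\Lambda(d_0)=F_0+\gamma_J-\lfloor d_0/4\rfloor>F_0,$$
and the current fitness exceeds $\Lambda(d_0)$.

*Step 3: The level never falls.* We proceed by induction over the work stages. Suppose that stage $s$ is active, that all earlier work stages have ended well, and that the current fitness exceeds $\Lambda(d_0)$ and the upper bounds of Lemma 5.2(b) for all earlier work stages. Without (F2), an offspring has the same cells as its parent in every stage before $s$ that it completes. There are four cases.

- *Its active stage is the seed stage, and the mask is unchanged.* If the tick fails, its fitness is at most $F_0$. Otherwise at most $h$ bit cells have changed, by (F1). Since $\gamma_J$ is maximal, its fitness is at most $\Lambda(d_0)-2h+35+h<\Lambda(d_0)$. It is rejected.

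- *Its active stage is the seed stage, and the mask has changed.* Its output differs from its mask in $O(m^{0.03})$ positions. Without (F6), its fitness is at most $m/2+2m^{0.6}$. Without (F5), more than $m^{0.95}$ iterations have passed. The allowances of the seed stage and of all segments with $u\le m^{0.7}$ sum to $O(m^{0.925})$, so the current segment has $d>m^{0.7}$. By (4), the current fitness exceeds $m/2+0.1m^{0.7}$. The offspring is rejected.

- *Its active stage is an earlier work stage.* Lemma 5.2(b) applies to it, whatever the cells of that stage contain. It is rejected.

- *Its active stage is $s$.* By (F1), the sum $\sum_jf_j(s_j)$ changes by at most $h\Gamma<M$. So the offspring is rejected if its level is lower and accepted if its level is higher. At equal level, acceptance cannot increase $G$.

In particular, the first walk that passes the current test becomes the current walk, and without (F3) it raises the level by exactly one.

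This also holds for the last test of $s$, provided that $s$ ends well. Indeed, by Lemma 5.2, (F4), (4) and the choice of the $\beta_s$, the fitness on entering the next stage exceeds all earlier upper bounds. This is the induction hypothesis for that stage. It remains to show that $s$ ends well and in time.

*Step 4: Duration of a work stage.* In each iteration, the current tick is passed with probability between $h^2/(3T)$ and $2h^2/T$. By Chernoff's bound, the $h^2$ ticks take between $T/4$ and $6T$ iterations, except with probability $e^{-\Omega(h^2)}$. As in Step 2, each lock takes at most $\sqrt m\,h^5$ iterations, except with probability $e^{-\Omega(h^2)}$.

During the ticks, a solo move of a cell leaves the level unchanged. It sets a given cell to a best value with probability at least
$$\kappa=\frac{\sqrt{m/n}}{3K},\qquad\text{where}\quad\kappa T=\frac C3\Big(\frac mn\Big)^{1/4}.$$
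Fix one best value for each cell. Let $X_i$ be the decrease of $G$ in iteration $i$ if that iteration is a solo move of a cell to this value, and let $X_i=0$ otherwise. Then
$$0\le X_i\le\Gamma,\qquad E(X_i\mid\text{past})\ge\kappa G.\tag{6}$$
The gap can increase only in the $h^2+36$ steps that raise the level.

*Step 5: Large stages end well.* Here $\Gamma=O(m^{0.1})$ and $\theta=\Omega(m^{0.8})$. The total increase of $G$ is at most
$$H=(h^2+36)h\Gamma\le\theta/2.$$

Suppose that $G\le2\xi$ at some time, where $\xi\ge\theta/2$, and that $G>\xi$ throughout the next $\lceil8/\kappa\rceil$ iterations of the tick period. By (6) and Chernoff's bound for adapted variables, the $X_i$ of these iterations sum to at least $4\xi$, except with probability $e^{-\xi/\Gamma}$. That would give $G\le2\xi+H-4\xi<0$, which is impossible.

So, with overwhelming probability, the bound on $G$ is halved within $\lceil8/\kappa\rceil$ iterations. We start from $G\le6n$, and $n/\theta=O(m/n)$. Hence $O(1+\log(m/n))$ halvings bring $G$ down to $\theta/2$. For large $C$, they fit into $T/4$ iterations. The final gap is then at most $\theta/2+H\le\theta$.

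*Step 6: Small stages end well.* The probability that some cell of the stage is resampled in a given iteration is
$$\sigma=O(\sqrt{n/m})=O(m^{-0.05}).$$
The probability that this coincides with passing a tick is at most $6T\cdot(2h^2/T)\cdot\sigma=12h^2\sigma$. For each lock, Lemma 5.4 bounds the corresponding probability by $\sqrt m\,h^5\sigma/Q$. Except with probability $O(h^5\sigma)$, the gap therefore never increases.

Set $G$ to zero after a failure. By (6), its expectation after $T/4$ iterations is at most
$$6n(1-\kappa)^{\lfloor T/4\rfloor}=\exp(-\Omega(m^{0.025})).$$
Since $G$ is an integer, it vanishes except with this probability.

There are $O(h^2)$ stages, so the failure probabilities in Steps 4–6 sum to $o(1)$. If no failure occurs, Lemma 5.2(c) shows that the estimate is correct after every segment. The first walk that passes the last test is then decoded to $\mu\oplus1_{Z_J}\oplus t=x^*$, and it is generated within $N=O(m)$ evaluations. □
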